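# Tight Sample Complexity of Revenue-Optimal Mechanisms with One Buyer and Independent Items

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many samples a seller needs to learn a revenue-optimal mechanism for a buyer with independent values for $m$ items. The optimal mechanism can be an arbitrarily large menu of lotteries. For a unit-demand buyer with values in $[0,1]$, the best known bound for additive error $\varepsilon$ is $O(m/\varepsilon^4)$. We show that the sample complexity is $\Theta(m/\varepsilon^2)$, with no logarithmic gap. The algorithm optimizes revenue for the product of the empirical marginals and then lowers all prices by a common factor, so its output is exactly truthful. The upper bound holds for every class of menus closed under such discounts, and it gives the optimal exponent of $\varepsilon$ for additive buyers too. We then turn to arbitrary valuations that are Lipschitz in $m$ independent parameters, and obtain the same rate up to logarithmic factors.

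## 1 Introduction

Learning a selling mechanism from samples of the buyers' values is a standard problem in learning theory and economics (Cole & Roughgarden, 2014). It is well understood for one item. With $m$ independent bidders whose values lie in $[0,1]$, $\tilde\Theta(m/\varepsilon^2)$ samples are necessary and sufficient to come within $\varepsilon$ of the optimal revenue (Guo et al., 2019).

Several items make the problem harder, even with one buyer. The optimal mechanism may be an infinite menu of lotteries (Daskalakis et al., 2017). Its revenue can fall when the buyer's values rise (Hart & Reny, 2015), which rules out the monotonicity argument behind the single-item bound. If the item values are correlated, exponentially many samples are needed (Dughmi et al., 2014). For independent values, Cai & Daskalakis (2017) learn constant-factor approximations, and Gonczarowski & Weinberg (2018) show that polynomially many samples give the optimal revenue up to $\varepsilon$; see also Brustle et al. (2020).

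To our knowledge, the best bound for a unit-demand buyer and $m$ items is $O(m/\varepsilon^4)$, due to Guo et al. (2021). They reach $\tilde O(m/\varepsilon^2)$ for single-item auctions, prophet inequalities and Pandora's problem. Multi-item revenue maximization is the only one of their four applications left at a slower rate. Nearly tight bounds are known when the seller may only post one price per item (Teng & Wang, 2025), but such pricings are not optimal in general (Thanassoulis, 2004). We close the gap for optimal mechanisms.

**Contributions**

- We find a regularity property of near-optimal menus. After a small discount, the payment is bounded below by a combination of layers, and a layer with slope of order $2^k$ has mean of order $2^{-k}$ (Lem. 3).
- We use it to show that $O(m/\varepsilon^2)$ samples suffice for a unit-demand buyer (Thm. 2, Sec. 3). For an additive buyer, the bound improves from $\tilde O(m^4/\varepsilon^4)$ to $O(m^3/\varepsilon^2)$.
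- We extend the rate, up to logarithmic factors, to all Lipschitz valuations on any outcome space (Thm. 6, Sec. 4).
- We prove a matching lower bound $\Omega(m/\varepsilon^2)$ for a unit-demand buyer when all lotteries are allowed (Thm. 7, Sec. 5).

## 2 Problem Statement

**Notation.** We write $Qf=\mathbf E_{v\sim Q}f(v)$ and $z_+=\max\{z,0\}$, and $\mathbf e_i$ is the $i$-th unit vector. For distributions on a finite set, $\mathsf H^2(p,q)=\sum_c(\sqrt{p_c}-\sqrt{q_c})^2$. Recall that $\mathsf H^2$ is subadditive over products and that the total variation distance is at most $\mathsf H$. The number of samples is $n$, and $\kappa=m/n$.

### 2.1 Setup

The buyer has a type $v\in[0,1]^m$, drawn from an unknown product distribution $P=P_1\otimes\dots\otimes P_m$. Her value for an outcome $x\in\Omega$ is $w(v,x)\in[0,1]$. The function $w$ is known, and a null outcome $o$ has value zero. We consider two kinds of valuations.

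**Linear valuations.** Here $\Omega=\{x\in\mathbb R_+^m:\|x\|_1\le1\}$ and $w(v,x)=\langle v,x\rangle$. This is the unit-demand buyer, who receives item $i$ with probability $x_i$.

**General valuations.** Here $\Omega$ is arbitrary, and for a known $L\ge1$,
$$|w(v,x)-w(v',x)|\le L\|v-v'\|_\infty\qquad\text{for all }v,v',x.$$
Adding lotteries to $\Omega$ preserves this condition. Up to normalization, this is the single-buyer model of Gonczarowski & Weinberg (2018). Linear valuations satisfy it with $L=1$.

A *menu* $M$ is a finite subset of $\Omega\times[0,1]$ containing $(o,0)$. The buyer takes an entry $(x,p)$ that maximizes $w(v,x)-p$, breaking ties toward the higher price. Her expected payment when $v\sim Q$ is $\mathrm{Rev}_Q(M)$. The *discounted menu* $M^s$ is obtained by multiplying every price by $1-s$.

### 2.2 Objective

Fix a class $\mathcal M$ of menus that is *closed under discounts*: $M^s\in\mathcal M$ whenever $M\in\mathcal M$ and $s\in[0,1/2]$. The main example is the class of all menus. Others are item pricings, deterministic menus, and menus of bounded size.

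Let $\mathrm{OPT}(Q)=\sup_{M\in\mathcal M}\mathrm{Rev}_Q(M)$. A learner sees $n$ independent samples from $P$ and returns $M_{\rm out}\in\mathcal M$. Its loss is
$$R_n(P)=\mathrm{OPT}(P)-\mathbf E\big[\mathrm{Rev}_P(M_{\rm out})\big].$$

**Remark 1.** Finiteness of menus costs nothing. For the class of all menus, $\mathrm{OPT}$ equals the supremum of the revenue over all truthful, individually rational mechanisms. Appendix A recalls the standard argument.

## 3 Proposed Algorithm: Linear Valuations

**Algorithm description.** We compute the product empirical reward maximizer (PERM) of Guo et al. (2021), and then apply a discount. The use of a discount to absorb small errors in the values appears in Balcan et al. (2005), where it is attributed to Nisan.

> **Algorithm 1: Discounted-PERM**
>
> **Input:** $n$ samples, the class $\mathcal M$, an integer $J\ge1$. Set $\gamma=2^{-J}$.
>
> 1. Let $\hat P_i$ be the empirical distribution of coordinate $i$, and let $\hat P=\hat P_1\otimes\dots\otimes\hat P_m$.
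> 2. Choose (measurably) any $\hat M\in\mathcal M$ with $\mathrm{Rev}_{\hat P}(\hat M)\ge\mathrm{OPT}(\hat P)-\gamma$.
> 3. **Output** $\hat M^\gamma$.

*What is new in the analysis.* A discount of $\varepsilon$ compensates for rounding the values to multiples of $\varepsilon^2$. Earlier bounds pay for all $\varepsilon^{-2}$ grid points of each coordinate, and this is where $\varepsilon^{-4}$ comes from. We also use the discounts that the algorithm does not apply. If a menu is nearly optimal, no discount can improve it much, so few buyers can be nearly indifferent between entries with very different prices. We use this fact at every scale, in the spirit of localized complexity bounds (Bartlett et al., 2005).

To make this precise, fix a menu $M$ and define
$$u_s(v)=\max_{(x,p)\in M}\big[w(v,x)-(1-s)p\big].$$
Let $p_s(v)$ be the largest $p$ among the maximizers. The map $s\mapsto u_s(v)$ is convex and piecewise linear, with right derivative $p_s(v)$. Hence $p_s(v)$ is nondecreasing in $s$. Also $\mathrm{Rev}_Q(M^s)=(1-s)\,Qp_s$. For $k\ge1$, set
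$$f_k=2^k(u_{2^{-k}}-u_0)=2^k\int_0^{2^{-k}}p_s\,ds,\qquad\text{so that}\qquad p_0\le f_{k+1}\le f_k\le p_{2^{-k}}\le1. \tag{1}$$
The *layers* of $M$ are
$$\Delta_1=f_1=2(u_{1/2}-u_0),\qquad \Delta_k=f_{k-1}-f_k=2^k\Big(\frac{u_{2^{1-k}}+u_0}{2}-u_{2^{-k}}\Big)\quad(k\ge2). \tag{2}$$
They take values in $[0,1]$, and $f_J=\Delta_1-\sum_{k=2}^J\Delta_k$. We will only need to estimate layers with a small mean, so let
$$\mathcal E_k=\sup\Big\{|P\Delta_k-\hat P\Delta_k|\ :\ M\text{ is a menu with }\min\{P\Delta_k,\hat P\Delta_k\}\le3\cdot2^{-k}\Big\}.$$
Bounds on $\mathbf E[\mathcal E_k]$ refer to the measurable majorants constructed in the proofs.

Our main estimate says that these errors decay geometrically in $k$, although the layers become steeper.

**Lemma 1 (Concentration of the layers).** *For linear valuations, every product distribution $P$, and every $k\ge1$ with $2^k\le\sqrt{n/m}$,*
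$$\mathbf E[\mathcal E_k]\le615\cdot2^{-k/20}\sqrt{m/n}.$$

The proof is in Appendix B. The lemma leads to the following guarantee.

**Theorem 2 (Discounted-PERM: Revenue Analysis).** *There is an absolute constant $C$ with the following property. Consider linear valuations and any class $\mathcal M$ closed under discounts. Let $n\ge4m$ and $J=\lfloor\frac12\log_2(n/m)\rfloor$. Then, for every product distribution $P$, Alg. 1 satisfies*
$$R_n(P)\le C\sqrt{m/n}.$$

*Proof.* We start with a deterministic statement, valid for both kinds of valuations.

**Lemma 3.** *Let $\gamma=2^{-J}$, and let $M\in\mathcal M$ satisfy $\mathrm{Rev}_Q(M)\ge\mathrm{OPT}(Q)-\gamma$. Then $Q\Delta_k\le3\cdot2^{-k}$ for all $k\le J$. Moreover, for every distribution $Q'$,*
$$\mathrm{Rev}_{Q'}(M^\gamma)\ge\mathrm{OPT}(Q)-2\gamma-\sum_{k=1}^J|Q\Delta_k-Q'\Delta_k|.$$

The first claim is trivial for $k=1$. For $2\le k\le J$, put $s=2^{1-k}$. By (1), and because $M^s\in\mathcal M$,
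$$Q\Delta_k\le Qp_s-Qp_0\le\mathrm{Rev}_Q(M^s)+s-\mathrm{Rev}_Q(M)\le s+\gamma\le3\cdot2^{-k}.$$
For the second claim, (1) gives $\mathrm{Rev}_{Q'}(M^\gamma)\ge Q'f_J-\gamma$ and $Qf_J\ge Qp_0\ge\mathrm{OPT}(Q)-\gamma$. Expanding $f_J$ into layers bounds $|Qf_J-Q'f_J|$ by the displayed sum. This proves Lem. 3.

We apply the lemma twice. First take $(Q,Q')=(P,\hat P)$ and a menu that is $\gamma$-optimal for $P$. Then take $(Q,Q')=(\hat P,P)$ and the menu $\hat M$. In both cases the first claim places the layers in the suprema that define $\mathcal E_k$. Therefore
$$\mathrm{OPT}(\hat P)\ge\mathrm{OPT}(P)-2\gamma-\sum_{k=1}^J\mathcal E_k,\qquad
\mathrm{Rev}_P(\hat M^\gamma)\ge\mathrm{OPT}(\hat P)-2\gamma-\sum_{k=1}^J\mathcal E_k.$$
Adding the two inequalities and taking expectations,
$$R_n(P)\le4\gamma+2\sum_{k=1}^J\mathbf E[\mathcal E_k]. \tag{3}$$
Our choice of $J$ gives $\gamma<2\sqrt\kappa$ and $2^J\le\kappa^{-1/2}$. By Lem. 1, the theorem holds with $C=8+1230\sum_{k\ge1}2^{-k/20}$. ∎

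We have not optimized the constant. The guarantee does not depend on how the buyer breaks ties in the output menu, because every maximizer at discount $\gamma$ has undiscounted price at least $f_J(v)$. The result concerns samples only: step 2 is one call to an approximate optimizer for an explicitly given product distribution, and we make no claim about its running time.

### 3.1 High Probability and Additive Buyers

**Corollary 4.** *Let $\varepsilon,\delta\in(0,1/2)$, and let the $m$ item values be independent and lie in $[0,1]$. With probability at least $1-\delta$, one can learn a menu whose revenue is within $\varepsilon$ of that of every truthful, individually rational mechanism from*

- *$O(m\varepsilon^{-2}\log(1/\delta))$ samples, for a unit-demand buyer;*
- *$O(m^3\varepsilon^{-2}\log(1/\delta))$ samples, for an additive buyer.*

*Proof.* Run Alg. 1 on $r=\lceil\log_2(2/\delta)\rceil$ independent batches, each large enough for expected loss $\varepsilon/4$. The loss is nonnegative, so by Markov's inequality some output has loss at most $\varepsilon/2$, except with probability $\delta/2$. By Hoeffding's inequality, $O(\varepsilon^{-2}\log(r/\delta))$ fresh samples estimate all $r$ revenues to within $\varepsilon/4$, except with probability $\delta/2$. Return the menu with the best estimate.

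An additive buyer has value $\langle v,x\rangle$ for $x\in[0,1]^m$. Divide allocations and prices by $m$. This gives linear valuations and the class of menus with outcomes in $[0,1/m]^m$, which is closed under discounts. Apply the same argument with accuracy $\varepsilon/m$. ∎

The corresponding bounds of Guo et al. (2021, Thms. 4 and 5) are $O(m\varepsilon^{-4}\log(1/\delta))$ and, without their normalization by $m$, $\tilde O(m^4\varepsilon^{-4})$.

## 4 Proposed Algorithm: General Valuations

**Setting.** We now assume only that $w$ is $L$-Lipschitz in the type.

### 4.1 Discounted-PERM without Convexity

**Main idea.** The algorithm and inequality (3) are unchanged. The proof of Lem. 1 uses the convexity of $u_s$ in $v$, which is no longer available. However, the estimation error of a nonnegative Lipschitz function is governed by the product of its Lipschitz constant and its mean. For the $k$-th layer of a near-optimal menu, this product is at most $2^{k+1}L\cdot3\cdot2^{-k}=6L$, whatever the value of $k$.

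### 4.2 Revenue Analysis

**Lemma 5 (Concentration of Lipschitz layers).** *Let $n\ge2m$ and $\ell=\lceil\log_2(n/m)\rceil$. For general valuations, every product distribution $P$, and every $k\ge1$,*
$$\mathbf E[\mathcal E_k]\le14\sqrt{L\ell\kappa}+12\cdot2^kL\ell\kappa.$$

The proof is in Appendix C.

**Theorem 6 (Discounted-PERM: General Valuations).** *Let $\mathcal M$ be closed under discounts, $n\ge4Lm$, and $J=\lfloor\frac12\log_2(n/(Lm))\rfloor$. For every product distribution $P$, Alg. 1 satisfies*
$$R_n(P)\le84\,\lceil\log_2(n/m)\rceil^{3/2}\sqrt{Lm/n}.$$
*In particular, $O\big(Lm\varepsilon^{-2}\log^3(2L/\varepsilon)\big)$ samples suffice for expected loss $\varepsilon\in(0,1)$.*

*Proof.* Put $\theta=\sqrt{L\kappa}$. Then $\gamma<2\theta$, $J\le\ell$, and $\sum_{k\le J}2^k\le2/\theta$. By (3) and Lem. 5,
$$R_n(P)\le8\theta+28\ell^{3/2}\theta+48\ell\theta\le84\ell^{3/2}\theta.\qquad∎$$

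The bound does not depend on the size or structure of $\Omega$. For $L=1$, the next section shows that it is optimal up to the logarithm.

## 5 Lower Bound

**Theorem 7.** *Consider a unit-demand buyer and the class of all menus. Let $n\ge m\ge2$. For every learner there is a product distribution $P$ on $\{0,\frac12,1\}^m$ with*
$$R_n(P)\ge\frac1{4600}\sqrt{m/n}.$$

*Proof (sketch; the full proof is in Appendix D).* As in lower bounds for single-item problems (Guo et al., 2019; Jin et al., 2024), we hide one bit in each marginal. The difficulty is that the items compete for the same buyer. With constant probability several items have positive value, and this interaction is much larger than the signal.

We cancel the interaction by offering every fifty-fifty lottery on two items at price $1/2$. The revenue then becomes affine in $m$ parameters, one per item, and the same affine expression bounds the revenue of every menu. The sign of the $i$-th coefficient is the $i$-th hidden bit. ∎

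Together, Thms. 2 and 7 show that the minimax loss for a unit-demand buyer is $\Theta(\sqrt{m/n})$ for $n\ge4m$. Hence the sample complexity is $\Theta(m/\varepsilon^2)$ for all $\varepsilon$ below an absolute constant.

## 6 Conclusion and Future Work

We have determined, up to constants, the number of samples needed to learn an optimal mechanism for a unit-demand buyer with independent values. We have also shown that the exponent $2$ of $1/\varepsilon$ suffices, up to logarithms, for every Lipschitz valuation.

Three questions remain. First, we do not know the right power of $m$ for an additive buyer. Second, we do not know whether any logarithmic factor is needed in Thm. 6. Finally, our results are for one buyer. With several bidders, a discount to one of them changes the supply left for the others, and Lem. 3 would have to account for this.

---

# Supplementary

## A Appendix for Sec. 2

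**Proof of Remark 1.** Let $v\mapsto(x(v),p(v))$ be truthful and individually rational. If $c=-\inf_vp(v)>0$, then every type has utility at least $c$, so adding $c$ to all payments keeps both properties. We may therefore assume $p(v)\in[0,1]$.

Partition $[0,1]^m$ into finitely many cubes of side at most $\rho\le1/4$. In each cube, pick a type whose payment is within $\rho$ of the supremum over the cube. Let $M$ consist of the entries of these types and $(o,0)$.

Let $v$ lie in the cube of the picked type $v'$, whose entry is $(x',p')$. Suppose that $v$ takes from $M^s$ the entry that comes from $(x,p)\in M$. Then
$$w(v,x)-(1-s)p\ge w(v,x')-(1-s)p',\qquad w(v',x')-p'\ge w(v',x)-p.$$
Adding these gives $s(p'-p)\le2L\rho$. So $v$ pays at least $p(v)-\rho-2L\rho/s-s$. Take $s=\sqrt\rho$ and let $\rho\to0$. ∎

## B Appendix for Sec. 3

### B.1 A one-dimensional estimate

For $B>0$, let $\mathcal H_B$ be the set of pairs $(h,a)$ of functions on $[0,1]$ of the form
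$$h(z)=c+\int(z-y)_+\,d\nu(y),\qquad a(z)=|\nu|\big([0,z)\big),$$
where $c\in\mathbb R$ and $\nu$ is a signed measure on $[0,1]$ of total variation at most $B$. This set is closed under $h\mapsto-h$.

Let $\hat Q$ be the empirical distribution of $n$ independent draws $X_1,\dots,X_n$ from a distribution $Q$ on $[0,1]$. Define
$$Z(\lambda,\beta)=\sup_{(h,a)\in\mathcal H_B}\Big[(\hat Q-Q)h-(\hat Q+Q)(\lambda h^2+\beta a)\Big]\ \ge0.$$
Moving the mass of $\nu$ slightly to the right, onto a rational grid, barely changes $h$ and does not increase $a$. So the supremum can be taken over a fixed countable family, and $Z$ is measurable.

**Lemma 8.** *For all $\lambda,\beta>0$ and every integer $K\ge1$,*
$$\mathbf E[Z(\lambda,\beta)]\le\frac1n\Big(\frac{3K}{\lambda}+\frac{32B}{\beta K^{7/3}}\Big).$$

*Proof.* We use symmetrization with an offset (Liang et al., 2015), and then split off a finite-dimensional subspace, as Bousquet et al. (2002) do for convex hulls.

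*Step 1: symmetrization.* Replace $Q$ by the empirical distribution of an independent copy of the sample. By Jensen's inequality, this can only increase the expectation. The penalty is invariant under exchanging $X_j$ with its copy. Hence, with independent uniform signs $\sigma_j$,
$$\mathbf E[Z]\le\frac2n\,\mathbf E\sup_{(h,a)\in\mathcal H_B}\sum_{j=1}^n\big[\sigma_jh(X_j)-\lambda h(X_j)^2-\beta a(X_j)\big]. \tag{4}$$
From now on, fix the points $X_j$, and identify a function with its vector of values in $\mathbb R^n$. Let $N(z)=\#\{j:X_j>z\}$. Then $\sum_ja(X_j)=\int N\,d|\nu|$.

*Step 2: a partition.* Put $D=K^{-7/3}\beta^{-2}$. The functions
$$z\mapsto\lfloor Kz\rfloor\qquad\text{and}\qquad z\mapsto\Big\lfloor\frac{KD}{D+N(z)}\Big\rfloor$$
are nondecreasing, with values in $\{0,\dots,K\}$. Their joint level sets partition $[0,1]$ into at most $2K+1$ intervals, each of length at most $1/K$. Let $I(z)$ be the interval that contains $z$. Define $\chi_z\in\{0,1\}^n$ by
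$$\chi_z(j)=\mathbf 1\{X_j\in I(z),\ X_j>z\},\qquad\text{and let}\quad r(z)=\|\chi_z\|_2^2.$$

Clearly $r(z)\le N(z)$. If $r(z)>0$, let $z'$ be the largest sample point in $I(z)$. Then $r(z)=N(z)-N(z')$, and
$$\frac{D}{D+N(z')}-\frac{D}{D+N(z)}<\frac1K.$$
It follows that $r(z)\le(D+N(z))^2/(DK)$. Using the first bound once and the second twice,
$$r(z)^3\le\frac{(D+N(z))^5}{D^2K^2}. \tag{5}$$

*Step 3: the piecewise affine part.* Let $V\subseteq\mathbb R^n$ be the subspace given by functions that are affine on each interval. Its dimension is at most $4K+2\le6K$. Let $\Pi$ be the orthogonal projection onto $V$. Then
$$\langle\sigma,h\rangle-\lambda\|h\|_2^2\le\frac{\|\Pi\sigma\|_2^2}{4\lambda}+\langle\sigma-\Pi\sigma,h\rangle,\qquad\mathbf E\|\Pi\sigma\|_2^2\le6K. \tag{6}$$

*Step 4: the remainder.* The function $x\mapsto(x-y)_+\mathbf 1\{x\notin I(y)\}$ is affine on each interval. The rest of the hinge satisfies
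$$(X_j-y)_+\mathbf 1\{X_j\in I(y)\}=\int_{I(y)\cap[y,1]}\chi_z(j)\,dz.$$
Put $\xi(z)=\langle\sigma-\Pi\sigma,\chi_z\rangle$. Since $\sigma-\Pi\sigma$ is orthogonal to $V$,
$$\langle\sigma-\Pi\sigma,h\rangle=\int\Big(\int_{I(y)\cap[y,1]}\xi(z)\,dz\Big)d\nu(y).$$

Let $b(z)=K\beta(D+N(z))$ and $W=\int_0^1(|\xi(z)|-b(z))_+\,dz$. The function $N$ is nonincreasing and $I(y)$ has length at most $1/K$. So the inner integral is at most $\beta(D+N(y))+W$ in absolute value. Therefore
$$\langle\sigma-\Pi\sigma,h\rangle-\beta\sum_ja(X_j)\le B(\beta D+W). \tag{7}$$

Now $\xi(z)=\langle\sigma,\chi_z-\Pi\chi_z\rangle$ is a Rademacher sum with variance at most $r(z)$. Thus $\mathbf E[\xi(z)^6]\le15\,r(z)^3$. Using $(|\xi|-b)_+\le\xi^6/b^5$ and (5),
$$\mathbf E[W]\le\frac{15}{D^2K^7\beta^5}=\frac{15}{\beta K^{7/3}}.$$
Also $\beta D=1/(\beta K^{7/3})$. Substituting (6) and (7) into (4) gives
$$\mathbf E[Z]\le\frac2n\Big(\frac{6K}{4\lambda}+\frac{16B}{\beta K^{7/3}}\Big).\qquad∎$$

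### B.2 Proof of Lem. 1

Put $A=2^k$ and choose
$$K=\lceil A^{9/10}\rceil,\qquad\lambda=\tfrac16A^{19/20}\sqrt\kappa,\qquad\beta=K^{-7/6}\sqrt\kappa.$$
Since $A\sqrt\kappa\le1$, we have $\lambda\le1/6$. Let $Z_i$ be the variable of Lem. 8 for the pair $(P_i,\hat P_i)$, with $B=2A$.

Fix the sample and any menu, and let $f=\Delta_k$. Each $u_s$ is convex in $v$, and the lottery that the buyer takes is a subgradient. By (2), we can therefore write $f=A(U-\tilde U)$. Here $U$ and $\tilde U$ are convex and have measurable subgradients $g(v),\tilde g(v)\in\Omega$.

*Step 1: interpolation.* For $t\in[0,1]$, let
$$P_i^t=(1-t)P_i+t\hat P_i,\qquad P^t=\bigotimes_iP_i^t,\qquad\mu(t)=P^tf.$$
Fix $t\in(0,1)$. Let $\mathbf E_{-i}$ denote integration of all coordinates except the $i$-th under $P^t$, and define
$$h_i(z)=\mathbf E_{-i}f(z,v_{-i})-\mu(t).$$
By multilinearity in the marginals,
$$\mu'(t)=\sum_{i=1}^m(\hat P_i-P_i)h_i. \tag{8}$$

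*Step 2: two bounds on sums over the coordinates.* In $L^2(P^t)$, the functions $h_i(v_i)$ are the projections of $f-\mu(t)$ onto mutually orthogonal subspaces. Since $0\le f\le1$,
$$\sum_iP_i^th_i^2\le\mathrm{Var}_{P^t}(f)\le\mu(t). \tag{9}$$

Next, $\phi_i(z)=\mathbf E_{-i}U(z,v_{-i})$ is convex, with subgradient $\mathbf E_{-i}g_i(z,v_{-i})\in[0,1]$ at $z$. Hence
$$\phi_i(z)=\phi_i(0)+\int(z-y)_+\,d\nu_i(y)$$
for a nonnegative measure $\nu_i$ of mass at most one. For $z>0$, the quantity $\nu_i([0,z))$ is the left derivative of $\phi_i$ at $z$. So $\nu_i([0,z))\le\mathbf E_{-i}g_i(z,v_{-i})$ for every $z\in[0,1]$.

Define $\tilde\nu_i$ from $\tilde U$ in the same way. The signed measure $A(\nu_i-\tilde\nu_i)$ yields a pair $(h_i,a_i)\in\mathcal H_{2A}$, and
$$\sum_iP_i^ta_i\le A\,P^t\big(\|g\|_1+\|\tilde g\|_1\big)\le2A. \tag{10}$$

*Step 3: integration.* Let $\tau=\min\{t,1-t\}$, so that $\hat P_i+P_i\le P_i^t/\tau$. Apply the definition of $Z_i(\lambda\sqrt\tau,\beta\sqrt\tau)$ to $(\pm h_i,a_i)$. By (8)–(10),
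$$|\mu'(t)|\le\sum_iZ_i(\lambda\sqrt\tau,\beta\sqrt\tau)+\frac{\lambda\mu(t)+2A\beta}{\sqrt\tau}.$$
Note that $\int_0^1\tau^{-1/2}dt=2\sqrt2<3$. Define
$$Y=6A\beta+\int_0^1\sum_iZ_i(\lambda\sqrt\tau,\beta\sqrt\tau)\,dt,$$
which does not depend on the menu.

Let $\mu^*$ and $\mu_*$ be the maximum and minimum of $\mu$ on $[0,1]$. Then $\mu^*-\mu_*\le3\lambda\mu^*+Y$. Since $3\lambda\le1/2$, this implies $\mu^*-\mu_*\le6\lambda\mu_*+2Y$. Hence
$$|Pf-\hat Pf|\le6\lambda\min\{Pf,\hat Pf\}+2Y$$
for all menus simultaneously, and so $\mathcal E_k\le18\lambda/A+2Y$.

*Step 4: expectation.* By Lem. 8,
$$\mathbf E[Y]\le6A\beta+3\kappa\Big(\frac{3K}{\lambda}+\frac{64A}{\beta K^{7/3}}\Big)=\frac{9\kappa K}{\lambda}+198AK^{-7/6}\sqrt\kappa.$$
As $A^{9/10}\le K\le2A^{9/10}$, the right side is at most $(108+198)A^{-1/20}\sqrt\kappa$. Finally, $18\lambda/A=3A^{-1/20}\sqrt\kappa$. Altogether $\mathbf E[\mathcal E_k]\le615A^{-1/20}\sqrt\kappa$. ∎

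## C Appendix for Sec. 4

**Proof of Lem. 5.** We use nested partitions, as in Dudley (1969), and compare product distributions in Hellinger distance at each level, as in Guo et al. (2021).

For $j\ge0$, partition $[0,1]^m$ into dyadic cubes of side $2^{-j}$. Let $\mathsf H_j$ be the Hellinger distance between the distributions that $P$ and $\hat P$ induce on these cubes. Both induced distributions are products. For one coordinate, with cell probabilities $p_c$ and empirical frequencies $\hat p_c$,
$$\mathbf E\sum_c(\sqrt{\hat p_c}-\sqrt{p_c})^2\le\sum_{c:\,p_c>0}\frac{\mathbf E(\hat p_c-p_c)^2}{p_c}\le\frac{2^j}{n}.$$
Subadditivity gives $\mathbf E[\mathsf H_j^2]\le2^j\kappa$. So $G=\sum_{j=1}^\ell2^{-j}\mathsf H_j^2$ satisfies $\mathbf E[G]\le\ell\kappa$.

Let $f=\Delta_k$ for any menu. By (2), $f$ is $\Lambda$-Lipschitz in $\|\cdot\|_\infty$ with $\Lambda=2^{k+1}L$. Let $g_j(v)$ be the infimum of $f$ over the level-$j$ cube that contains $v$, and let $d_j=g_j-g_{j-1}$. Then $g_0$ is constant, and
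$$0\le d_j\le2^{1-j}\Lambda,\qquad\sum_{j=1}^\ell d_j\le f,\qquad0\le f-g_\ell\le2^{-\ell}\Lambda\le\Lambda\kappa.$$
Each $d_j$ is constant on level-$j$ cubes. By the Cauchy–Schwarz inequality,
$$|(P-\hat P)d_j|\le\mathsf H_j\sqrt{2(P+\hat P)d_j^2}\le2\sqrt{\Lambda\,2^{-j}\mathsf H_j^2\,(P+\hat P)d_j}.$$

Write $e=|Pf-\hat Pf|$ and $\mu=\min\{Pf,\hat Pf\}$, so that $(P+\hat P)f=2\mu+e$. Summing over $j$ and using Cauchy–Schwarz again,
$$e\le2\sqrt{\Lambda G(2\mu+e)}+\Lambda\kappa\le2\sqrt{2\Lambda G\mu}+\frac e2+2\Lambda G+\Lambda\kappa.$$
If $\mu\le3\cdot2^{-k}$, then $\Lambda\mu\le6L$. Therefore
$$\mathcal E_k\le14\sqrt{LG}+2^{k+3}LG+2^{k+2}L\kappa.$$
Taking expectations and using Jensen's inequality proves the lemma. ∎

## D Appendix for Sec. 5

**Proof of Thm. 7.**

*Step 1: the instances.* Define $a>0$ by $(1+a)^{m-1}=4$. Then
$$\frac1m\le\frac{\ln4}{m-1}\le a\le\frac3{m-1}\le\frac6m.$$
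Let $\eta=\frac17\sqrt{m/n}\le\frac17$. For $\sigma\in\{\pm1\}^m$, put $b_i=\frac a4(1-\sigma_i\eta)\le\frac a3$. Under $P^\sigma$, coordinate $i$ takes the values $0,\frac12,1$ with probabilities proportional to $1,a,b_i$.

Let $\pi=\prod_i(1+a+b_i)^{-1}$. Since $1+a+b_i\le(1+a)^{4/3}$ and $m\le2(m-1)$, we have $\pi\ge4^{-8/3}>1/41$. For a type $v$, let $T=\{i:v_i=1\}$ and $S=\{i:v_i=\frac12\}$. This type has probability $\pi a^{|S|}\prod_{i\in T}b_i$.

*Step 2: an upper bound for every menu.* Fix a menu $M$. Let $x_i$ be the probability that type $\mathbf e_i/2$ receives item $i$. Let $y_{ij}$ be the probability that type $(\mathbf e_i+\mathbf e_j)/2$ receives item $i$ or item $j$. These two types pay at most $x_i/2$ and $y_{ij}/2$.

By taking the entry of type $\mathbf e_i/2$, any type with $v_i=1$ gets utility at least $x_i/2$. Likewise, any type with $v_i=v_j=1$ gets utility at least $y_{ij}/2$. Values are at most one, so the payments are bounded as follows.

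| Type | Payment at most |
|---|---|
| $T=S=\emptyset$ | $0$ |
| $T=\emptyset$, $S=\{i\}$ | $x_i/2$ |
| $T=\emptyset$, $S=\{i,j\}$ | $y_{ij}/2$ |
| $T=\emptyset$, $S$ has at least three elements | $1/2$ |
| $T=\{i\}$ | $1-x_i/2$ |
| $i<j$ are the two smallest elements of $T$ | $1-y_{ij}/2$ |

Type $\mathbf e_i/2$ has probability $\pi a$. The event $T=\{i\}$ has probability $\pi b_i(1+a)^{m-1}=\pi a(1-\sigma_i\eta)$. So in the expectation of these bounds, the coefficient of $x_i$ is $\pi a\eta\sigma_i/2$.

Type $(\mathbf e_i+\mathbf e_j)/2$ has probability $\pi a^2$. The event in the last row has probability at most
$$\pi b_ib_j\prod_{l\ne i,j}(1+a+b_l)\le\pi\,\frac{a^2}{9}\,4^{4/3}\le\pi a^2.$$
So the coefficient of $y_{ij}$ is nonnegative, and we may replace $y_{ij}$ by $1$. This gives
$$\mathrm{Rev}_{P^\sigma}(M)\le c_\sigma+\frac{\pi a\eta}{2}\sum_i\sigma_ix_i, \tag{11}$$
where $c_\sigma$ is the expectation of the bounds in the table at $x\equiv0$, $y\equiv1$.

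*Step 3: a menu that attains the bound.* Let $x_i^*=1$ if $\sigma_i=1$, and $x_i^*=\frac12$ otherwise. Besides the null entry, offer:

- $(\mathbf e_i+\mathbf e_j)/2$ at price $1/2$, for all $i<j$;
- $x_i^*\mathbf e_i$ at price $x_i^*/2$, for all $i$;
- $\mathbf e_i$ at price $1-x_i^*/2$, for all $i$.

Every entry $(z,p)$ has $p\ge\|z\|_1/2$. There are three cases.

If $T=\emptyset$, no entry has positive utility. When $S=\{i\}$, the entry $x_i^*\mathbf e_i$ has utility zero. When $|S|\ge2$, a pair lottery inside $S$ has utility zero.

If $T=\{i\}$, both single-item entries for $i$ have utility $x_i^*/2\ge1/4$. Pair lotteries have utility at most $1/4$, and the remaining entries at most zero. So $\mathbf e_i$ is a best entry.

If $|T|\ge2$, a pair lottery inside $T$ has utility $1/2$, and no entry has more.

Ties go to the higher price, so every type pays at least the amount in the table with $x=x^*$ and $y\equiv1$. Comparing with (11), every menu $M$ satisfies
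$$\mathrm{OPT}(P^\sigma)-\mathrm{Rev}_{P^\sigma}(M)\ge\frac{\pi a\eta}{2}\sum_i\sigma_i(x_i^*-x_i).$$
The left side is nonnegative and $\pi a\ge1/(41m)$. Hence, whatever the sign of the sum,
$$\mathrm{OPT}(P^\sigma)-\mathrm{Rev}_{P^\sigma}(M)\ge\frac{\eta}{82m}\sum_i\sigma_i(x_i^*-x_i). \tag{12}$$

*Step 4: the signs are hard to guess.* Draw $\sigma$ uniformly, and let $M$ be the learner's output. We have $\mathbf E[\sigma_ix_i^*]=1/4$.

Flipping $\sigma_i$ changes only the $i$-th marginal. The square root of that marginal is the projection of $(1,\sqrt a,\sqrt{b_i})$ onto the Euclidean unit ball, and this projection is a contraction. So the two marginals have
$$\mathsf H^2\le\frac a4\big(\sqrt{1+\eta}-\sqrt{1-\eta}\big)^2\le\frac{a\eta^2}{2}\le\frac{3\eta^2}{m}.$$
The two laws of the whole sample therefore have $\mathsf H^2\le3n\eta^2/m=3/49<1/16$. Their total variation distance is at most $1/4$. Since $x_i\in[0,1]$, it follows that $\mathbf E[\sigma_ix_i]\le1/8$.

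Taking expectations in (12), the average of $R_n(P^\sigma)$ over $\sigma$ is at least
$$\frac{\eta}{82}\Big(\frac14-\frac18\Big)=\frac{1}{4592}\sqrt{m/n}.$$
Some $\sigma$ attains at least this average. ∎
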